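\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}[2][p]{\mathcal{R}_{#1}(#2)}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\udag}{u^\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Low}{\textup{(L)}}
\newcommand{\Smin}{\textup{(S$_{\min}$)}}
\newcommand{\Smax}{\textup{(S$_{\max}$)}}

\title{Sign conditions and lower bounds for sparse variational regularization with oversmoothing penalty term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
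\maketitle

\begin{abstract}
We study Tikhonov regularization with an $\ell_p$ penalty for bounded linear operators $A$ from $\ell_r$ into a Banach space and solutions in $\ell_q$, where $0\le p<q<r<a$ and $r\ge1$. Under the assumption that $\|Au\|$ is equivalent to $\|u\|_a$, Plato and Hofmann proved an error estimate and a bound for the penalty of the regularized solutions. We determine all operators for which these two estimates hold uniformly over the unit ball of $\ell_q$ and over all coordinate subspaces. Besides a lower estimate on sparse vectors, the condition is that sums of $n$ distinct columns of $A$ have norm $\mathcal{O}(n^{1/a})$ for \emph{some} choice of signs if $q\le1$, and for \emph{every} choice of signs if $q>1$. For $p<1<q$ we also find the exact worst-case rate when only the weaker sign condition is assumed. This slower rate occurs for the recovery of Fourier coefficients from data in $L^s$, $2<s<\infty$. Beyond an explicit threshold for $q$, there are solutions for which no parameter choice gives convergence, even with exact data.
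\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how far the assumption on the forward operator can be weakened in the theory of oversmoothing sparse regularization developed by Plato and Hofmann \cite{PH25}. We begin with some notation for real sequences $u=(u_k)_{k\ge1}$. Let
\[
\Rp[t]{u}=\|u\|_t^t=\sum_k|u_k|^t\quad(t>0),\qquad
\Rp[0]{u}=\|u\|_0=\#\{k\mid u_k\ne0\},
\]
and let $\ell_t$ be the space on which $\mathcal{R}_t$ is finite. For $S\subset\N$, the elements of $\ell_t$ that vanish outside $S$ form the coordinate subspace $\ell_t(S)$, written $\R^S$ if $S$ is finite. A \emph{sign vector on} a finite set $S$ has entries $\pm1$ on $S$ and $0$ elsewhere. We write $\one_S$ for the indicator of $S$, $e^{(k)}$ for the $k$-th unit sequence, and $t'=t/(t-1)$ for $t>1$. H\"older's inequality gives, for $0\le p<t<\tau<\infty$,
\begin{equation}
\label{eq:interpol}
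\Rp[t]{u}\le\Rp{u}^{\theta}\,\Rp[\tau]{u}^{1-\theta},
\qquad\text{where } t=p\theta+\tau(1-\theta).
\end{equation}
Throughout, the indices satisfy
\begin{equation}
\label{eq:indices}
0\le p<q<r<a<\infty,\qquad r\ge1,
\end{equation}
and they have the same roles as in \cite{PH25}:
\begin{itemize}
\item $\mathcal{R}_p$ is the penalty functional,
\item the solution $\udag$ lies in $\ell_q$, so that $p<q$ is the oversmoothing case,
\item the error is measured in $\ell_r$,
\item and $a$ describes the stability of the operator.
\end{itemize}

Let $V$ be a real Banach space and $A:\ell_r\to V$ a bounded linear operator. Given $S\subset\N$ and a noise level $0<\delta\le1$, we call a pair $(\udag,v^\delta)$ \emph{admissible} if
\[
\udag\in\ell_q(S),\qquad\|\udag\|_q\le1,\qquad\|A\udag-v^\delta\|_V\le\delta .
\]
The regularized solutions are the minimizers over $\ell_p(S)$ of the Tikhonov functional
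\begin{equation}
\label{eq:Tik}
T_\alpha^\delta(u)=\|Au-v^\delta\|_V^\sigma+\alpha\,\Rp{u},
\end{equation}
where $\sigma>0$ is fixed and $\alpha>0$. The set $S=\N$ gives the usual method, and finite sets $S$ give its discretizations.

The main theorem of \cite{PH25} assumes the two-sided estimate
\begin{equation}
\label{eq:twosided}
d_1\|u\|_a\le\|Au\|_V\le d_2\|u\|_a\qquad(u\in\ell_r)
\end{equation}
with constants $d_1,d_2>0$. With
\begin{equation}
\label{eq:gamma}
\gamma_1=\frac ar\cdot\frac{r-q}{a-q},\qquad
\gamma_2=\frac{(q-p)a}{a-q},\qquad
\alpha_\delta=\delta^{\sigma+\gamma_2},
\end{equation}
it states that the minimizers $u$ of $T_{\alpha_\delta}^\delta$ satisfy
\begin{equation}
\label{eq:rates}
\|u-\udag\|_r\le C\delta^{\gamma_1},\qquad\Rp{u}\le C\delta^{-\gamma_2}.
\end{equation}
For $p=0$, the second estimate bounds the number of nonzero entries. The theorem is formulated for $S=\N$, but its proof gives one constant $C$ for all $S$ and all admissible pairs.

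We characterize the operators for which this uniform statement is true (Theorem~\ref{th:main}). The answer changes at $q=1$. For $q\le1$, the upper estimate in \eqref{eq:twosided} is needed for only one sign vector on each finite set, and this is automatic if $V$ is a Hilbert space and $a=2$. For $q>1$ it is needed for all sign vectors. In both cases the lower estimate is needed only in a restricted form on sparse vectors. The same conditions are necessary for any other method that achieves \eqref{eq:rates} on all finite coordinate subspaces with a residual of order $\delta$. For $p<1<q$ we then determine how much accuracy is lost when only the weaker sign condition holds (Theorem~\ref{th:loss}).

Two-sided estimates have been the standard hypothesis for oversmoothing penalties since Natterer \cite{Nat84}; see, e.g., \cite{CHY21,HM18,MH21,MH22}. Miller and Hohage \cite{MH21} characterize, under such an estimate, the \emph{solutions} for which weighted $\ell_1$-regularization attains a given rate, and in \cite{MH22} they point out that an analysis without two-sided estimates is missing. Lorenz \cite{Lor08} showed that the penalty $\mathcal{R}_0$ need not regularize for general operators. The divergence found below occurs although the lower estimate in \eqref{eq:twosided} holds and minimizers exist.

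Our tools come from nonlinear approximation and discrepancy theory. For unconditional bases, where signs play no role, Jackson inequalities are known to be equivalent to bounds for sums of $n$ basis elements \cite[Theorem~3.1]{GHN12}. It is also known that for $q\le1$ sparse approximation is possible without an upper estimate as in \eqref{eq:twosided}. This goes back to Maurey \cite{Pis81}; see \cite{GN04} for dictionaries and \cite{Bel88,DT95} for the trigonometric system. The rounding procedure that turns balanced signs into sparse approximations is taken from \cite{LSV86,DNTT18,RR22}. Our main step is the converse, which recovers balanced signs from regularized solutions with arbitrary real entries. It starts from Beck's pigeonhole argument \cite{Beck81}.

We write $X\lesssim Y$ if $X\le cY$ with a constant $c$ that depends only on $A$, the indices, $\sigma$ and the constants in the hypotheses at hand.

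\subsection{Outline}
Section~\ref{sec:sign} introduces the sign conditions and some model operators, and Section~\ref{sec:well} settles the existence of minimizers. The characterization is stated and proved in Section~\ref{sec:apriori}. Section~\ref{sec:loss} contains the lower bounds for arbitrary parameter choices and shows that post processing restores the lost accuracy for the model operators. Section~\ref{sec:concl} lists some remaining questions.

\section{Sign conditions and specific model operators}
\label{sec:sign}

\subsection{Two types of sign conditions}

\begin{definition}
\label{def:sign}
We say that $A$ satisfies \Low, \Smin{} or \Smax, respectively, if there is a constant $d$ such that
\begin{align}
\|u\|_r&\le d\,\|u\|_0^{1/r-1/a}\,\|Au\|_V&&(u\in\ell_0),\tag{L}\\
\min_{\eps}\|A\eps\|_V&\le d\,(\#S)^{1/a}&&(S\subset\N\text{ finite}),\tag{S$_{\min}$}\\
\max_{\eps}\|A\eps\|_V&\le d\,(\#S)^{1/a}&&(S\subset\N\text{ finite}),\tag{S$_{\max}$}
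\end{align}
where $\eps$ runs through the sign vectors on $S$. The \emph{sign condition for the index} $t>0$ means \Smin{} if $t\le1$ and \Smax{} if $t>1$.
\end{definition}

The lower estimate in \eqref{eq:twosided} implies \Low{} by H\"older's inequality. The upper estimate implies \Smax, which implies \Smin. Even \Low{} and \Smax{} together are weaker than \eqref{eq:twosided}, as the embedding of $\ell_r$ into the weak space $\ell_{a,\infty}$ shows.

Condition \Smin{} often follows from the geometry of $V$ alone. Recall that $V$ has \emph{type} $a\in(1,2]$ if the mean of $\|\sum_k\pm v_k\|_V$ over all signs is at most a constant times $(\sum_k\|v_k\|_V^a)^{1/a}$, for all finite families $(v_k)$. In such a space every bounded $A$ satisfies \Smin. Hilbert spaces and the spaces $L^s$, $2\le s<\infty$, have type $2$.

\subsection{Two model operators}
\label{subsec:models}

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. The following operators satisfy \Smin{} and the lower estimate in \eqref{eq:twosided}. For an index $b>1$ with $r\le b<a$, they also satisfy
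\begin{align}
\|Au\|_V&\lesssim\|u\|_b&&(u\in\ell_r),\label{eq:b}\\
\Big|\sum_{k\in I_j}u_k\Big|&\lesssim2^{j/b'}\|Au\|_V&&(u\in\ell_r,\ j\ge0).\label{eq:block}
\end{align}
Estimate \eqref{eq:block} gives $\|A\one_{I_j}\|_V\gtrsim2^{j/b}$, so \Smax{} fails.

\begin{example}[Fourier series]
\label{ex:fourier}
Let $2<s<\infty$, $V=L^s(0,\pi)$, $a=2$, $b=s'$, $1\le r\le s'$, and
\[
(Au)(x)=\sum_{k\ge1}u_k\cos kx .
\]
Parseval's identity gives the lower estimate, the Hausdorff--Young inequality gives \eqref{eq:b}, and \Smin{} holds because $V$ has type $2$. The function $D_j=A\one_{I_j}$ satisfies $|D_j(x)|\le\min\{2^j,\pi/x\}$, so that $\|D_j\|_{L^{s'}}\lesssim2^{j/s}$. Since $\sum_{k\in I_j}u_k=\frac2\pi\int_0^\pi D_j\,Au\,dx$, we obtain \eqref{eq:block}.
\end{example}

\begin{example}
\label{ex:block}
For arbitrary $b>1$ with $r\le b<a$, let $V$ be the $\ell_a$-sum of two copies of $\ell_a$, and let
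\[
Au=\big(u,(f_j(u))_{j\ge0}\big),\qquad f_j(u)=2^{-j/b'}\sum_{k\in I_j}u_k .
\]
The lower estimate and \eqref{eq:block} are immediate, and \eqref{eq:b} follows from $|f_j(u)|\le\|u\one_{I_j}\|_b$. If the signs of $\eps$ alternate along $S$, then $|f_j(\eps)|\le1$ for all $j$, and at most $\#S$ of these numbers are nonzero. This proves \Smin. For $a=2$, the space $V$ is a Hilbert space.
\end{example}

\section{Existence of minimizers}
\label{sec:well}

The usual existence argument, cf.\ \cite[Section~3]{PH25}, does not need \eqref{eq:twosided}.

\begin{proposition}
\label{pro:exist}
The functional \eqref{eq:Tik} has a minimizer over $\ell_p(S)$ if $S$ is finite. The same is true for every $S$ if \Low{} holds and, in the case $r=1$, the columns $Ae^{(k)}$ tend weakly to zero.
\end{proposition}

\begin{proof}
Let $S$ be finite. For $p>0$ the functional is continuous and coercive. For $p=0$ it suffices to compare best approximations of $v^\delta$ from the finitely many spaces $A\R^{S'}$, $S'\subset S$.

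For general $S$, a minimizing sequence is bounded in $\ell_r$, by $\|u\|_r\le\|u\|_p$ if $p>0$ and by \Low{} if $p=0$. A subsequence converges componentwise to some $u\in\ell_r(S)$. Its image converges weakly to $Au$, because $A^*$ maps into $\ell_{r'}$ if $r>1$ and into $c_0$ if $r=1$. By weak lower semicontinuity of the norm and Fatou's lemma, $u$ is a minimizer.
\end{proof}

\section{A priori parameter choice}
\label{sec:apriori}

Our main result reads as follows.

\begin{theorem}
\label{th:main}
Let \eqref{eq:indices} hold, let $A:\ell_r\to V$ be bounded and linear, and let $\gamma_1$, $\gamma_2$ and $\alpha_\delta$ be given by \eqref{eq:gamma}. The following statements are equivalent.
\begin{itemize}
\item[(a)] $A$ satisfies \Low{} and, in addition, \Smin{} if $q\le1$ and \Smax{} if $q>1$.
\item[(b)] There is a constant $C$ such that, for all $S\subset\N$, all $0<\delta\le1$ and all admissible pairs, every minimizer $u$ of $T_{\alpha_\delta}^\delta$ over $\ell_p(S)$ satisfies \eqref{eq:rates}.
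\item[(c)] There is a constant $C$ with the following property. For every finite $S\subset\N$ and every $0<\delta\le1$ there is a mapping $\Psi:V\to\R^S$ such that, for all admissible pairs, $u=\Psi(v^\delta)$ satisfies \eqref{eq:rates} and $\|Au-v^\delta\|_V\le C\delta$.
\end{itemize}
\end{theorem}

In the following situation the error estimate alone forces the stronger sign condition.

\begin{corollary}
\label{cor:error}
In the setting of Theorem~\ref{th:main}, let $p<1<q$ and let $A$ satisfy \Smin. If (b) holds with only the first estimate of \eqref{eq:rates}, then $A$ satisfies \Low{} and \Smax.
\end{corollary}

Both results are proved in Section~\ref{subsec:proof}. We first add some comments and an example.

\begin{remark}$\;$
\begin{enumerate}
\item Condition (a) involves neither $p$ nor $\sigma$, and it depends on $q$ only through the alternative $q\le1$ or $q>1$. Hence, for fixed $r$ and $a$, if (b) holds for one pair $(p,q)$, it holds for all pairs in \eqref{eq:indices} for which this alternative is the same.
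\item The mapping in (c) is arbitrary. If (a) fails, then neither the discrepancy principle nor any other method with a residual of order $\delta$ yields \eqref{eq:rates} uniformly in $S$.
\item Under \Smin, no method has a worst-case error of smaller order than $\delta^{\gamma_1}$ for $S=\N$. This is the standard two-point argument. Take the least $n$ with $dn^{1/a-1/q}\le\delta$ and a minimizing sign vector $\eps$ on $n$ indices. The data $v^\delta=0$ are then admissible for both $\pm n^{-1/q}\eps$, and these elements have norm $n^{1/r-1/q}\gtrsim\delta^{\gamma_1}$ in $\ell_r$. In particular, the error rate of \cite{PH25} is optimal.
\end{enumerate}
\end{remark}

\begin{example}
Let $V$ be a Hilbert space or $L^s$ with $2\le s<\infty$, and let $a=2$ and $q\le1$. Then (a) reduces to \Low. The proof below derives \Low{} from the error estimate alone. So if any method attains the rate $\delta^{\gamma_1}$ uniformly on the unit ball of $\ell_q$, then Tikhonov regularization attains it for every $0\le p<q$.
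\end{example}

\subsection{Thresholding and balanced rounding}

Let $H_\beta(u)$ be obtained from $u$ by deleting the entries of modulus less than $\beta>0$. In \cite{MH21,PH25}, such hard thresholding provides the auxiliary elements. Under \Smin, the deleted entries may have a large image, and we round them instead. The following procedure is that of \cite{LSV86}, in the form used in \cite[Lemmas~12 and~13]{RR22}.

\begin{lemma}
\label{lem:round}
Let \Smin{} hold, and let $w\in\ell_1$ with $\|w\|_\infty\le\beta$. Then there is a sequence $z$ with entries in $\{0,\pm\beta\}$, vanishing where $w$ vanishes, such that
\[
\|z\|_1\le\|w\|_1,\qquad\|A(w-z)\|_V\lesssim\beta^{1-1/a}\|w\|_1^{1/a}.
\]
\end{lemma}

\begin{proof}
We may assume $m=\|w\|_1>0$. Put $\beta_i=2^{-i}\beta$, and let $w^J$ be obtained by rounding the entries of $w$ towards zero to multiples of $\beta_J$. Then $w^J\to w$ in $\ell_1$, and we fix $J$ with $\|A(w-w^J)\|_V\le\beta^{1-1/a}m^{1/a}$.

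Suppose that $i\ge1$ and that $w^i$ has entries in $\beta_i\mathbb{Z}\cap[-\beta,\beta]$ and $\|w^i\|_1\le m$. The set of all $k$ for which $w^i_k/\beta_i$ is odd has at most $m/\beta_i$ elements. Let $\eps$ be a sign vector on this set as provided by \Smin. Both sequences $w^i\pm\beta_i\eps$ have entries in $\beta_{i-1}\mathbb{Z}\cap[-\beta,\beta]$, and the mean of their $\ell_1$-norms is $\|w^i\|_1$. So one of them, which we call $w^{i-1}$, has $\ell_1$-norm at most $m$, and
\[
\|A(w^i-w^{i-1})\|_V\le d\,\beta_i^{1-1/a}m^{1/a}.
\]
Since $a>1$, summation over $i$ proves the lemma with $z=w^0$.
\end{proof}

\begin{proposition}
\label{pro:aux}
Let $0<t\le r$, and let the sign condition for the index $t$ hold. For $\|u\|_t\le1$ and $\beta>0$ there is $\uhat\in\ell_0$, vanishing where $u$ vanishes, such that
\begin{equation}
\label{eq:aux}
\|u-\uhat\|_r\lesssim\beta^{1-t/r},\qquad
\|A(u-\uhat)\|_V\lesssim\beta^{1-t/a},\qquad
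\Rp[\tau]{\uhat}\le\beta^{\tau-t}
\end{equation}
for all $0\le\tau\le t$.
\end{proposition}

\begin{proof}
Put $w=u-H_\beta(u)$. Then $\|w\|_\infty\le\beta$ and $\|w\|_r\le\beta^{1-t/r}$.

If $t\le1$, then $\|w\|_1\le\beta^{1-t}\Rp[t]{w}$. We take $z$ from Lemma~\ref{lem:round} and put $\uhat=H_\beta(u)+z$. The lemma gives the second estimate. Moreover, $\Rp[t]{z}=\beta^{t-1}\|z\|_1\le\Rp[t]{w}$. Hence $\|z\|_r\le\beta^{1-t/r}$, which gives the first estimate, and $\Rp[t]{\uhat}\le1$.

If $t>1$, we put $\uhat=H_\beta(u)$. The set $S_i=\{k\mid2^{-i-1}\beta<|w_k|\le2^{-i}\beta\}$ has at most $(2^{i+1}/\beta)^t$ elements, and $w\one_{S_i}$ is $2^{-i}\beta$ times a convex combination of sign vectors on $S_i$. Thus \Smax{} yields
\[
\|Aw\|_V\le d\sum_{i\ge0}2^{-i}\beta\,(2^{i+1}/\beta)^{t/a}\lesssim\beta^{1-t/a}.
\]

In both cases $\Rp[t]{\uhat}\le1$, and the nonzero entries of $\uhat$ have modulus at least $\beta$. This implies the third estimate.
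\end{proof}

\subsection{The basic steps}

We first extend \Low{} from sparse vectors to $\ell_p$. From now on, $\theta=(a-r)/(a-p)$, so that $r=p\theta+a(1-\theta)$.

\begin{lemma}
\label{lem:stab}
Let \Low{} hold and, if $p>0$, the sign condition for the index $p$. Then
\begin{equation}
\label{eq:stab}
\|u\|_r^r\lesssim\Rp{u}^\theta\,\|Au\|_V^{a(1-\theta)}\qquad(u\in\ell_p).
\end{equation}
\end{lemma}

\begin{proof}
For $p=0$ this is \Low. For $p>0$ we may assume $\|u\|_p=1$ by homogeneity. Let $\beta>0$ satisfy $\beta^{1-p/a}\ge\|Au\|_V$, and apply Proposition~\ref{pro:aux} with $t=p$. Then $\|\uhat\|_0\le\beta^{-p}$ and $\|A\uhat\|_V\lesssim\beta^{1-p/a}$, so \Low{} gives $\|\uhat\|_r\lesssim\beta^{1-p/r}$. Hence $\|u\|_r^r\lesssim\beta^{r-p}$. Taking the infimum over $\beta$ proves \eqref{eq:stab}.
\end{proof}

The next lemma is the comparison argument of \cite{PH25}.

\begin{lemma}
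\label{lem:compare}
Let $E,M>0$ and $\alpha=E^\sigma/M$. Suppose that some $\uhat\in\ell_p(S)$ satisfies $\|A\uhat-v^\delta\|_V\lesssim E$ and $\Rp{\uhat}\lesssim M$. Then every minimizer $u$ of $T_\alpha^\delta$ over $\ell_p(S)$ satisfies
\[
\|Au-v^\delta\|_V\lesssim E,\qquad\Rp{u}\lesssim M .
\]
If \eqref{eq:stab} holds, then also $\|u-\uhat\|_r^r\lesssim M^\theta E^{a(1-\theta)}$.
\end{lemma}

\begin{proof}
We have $T_\alpha^\delta(u)\le T_\alpha^\delta(\uhat)\lesssim E^\sigma$, which gives the first two estimates. They imply $\|A(u-\uhat)\|_V\lesssim E$ and $\Rp{u-\uhat}\lesssim M$, and the last estimate follows.
\end{proof}

The lemma, and hence the implication (a)$\Rightarrow$(b) below, also applies to all $u$ with $T_\alpha^\delta(u)\le2\inf T_\alpha^\delta$. This is useful in the case not covered by Proposition~\ref{pro:exist}.

\subsection{From sparse approximations back to signs}

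The necessity of the sign conditions rests on the following result.

\begin{proposition}
\label{pro:converse}
Let $K,n_0\ge1$. Suppose that for every finite set $S$ with $n=\#S\ge n_0$ and every sign vector $\eps$ on $S$ we are given $z=z(\eps)\in\R^S$ with
\begin{equation}
\label{eq:fit}
\|A(\eps-z)\|_V\le Kn^{1/a}.
\end{equation}
\begin{itemize}
\item[(i)] If always $\|z\|_1\le n/4$, then \Smax{} holds.
\item[(ii)] If always $\|z\|_1\le Kn$ and $\#\{k\mid|z_k|>1/2\}\le n/16$, then \Smin{} holds.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of (i)]
Let $v^*\in V^*$ have norm at most one, and put $g_k=\langle v^*,Ae^{(k)}\rangle$. For $\lambda>0$, consider a set $S$ of $n$ indices with $\lambda<|g_k|\le2\lambda$, and let $\eps_k=\operatorname{sign}g_k$ on $S$. If $n\ge n_0$, then
\[
Kn^{1/a}\ge\sum_{k\in S}g_k(\eps_k-z_k)\ge\lambda n-2\lambda\|z\|_1\ge\lambda n/2 .
\]
If $1\le n<n_0$, then $\lambda n\le\|A\|n_0$. In both cases $n\lesssim\lambda^{-a'}$. Summing over the levels $2^i\lambda$, $i\ge0$, we get $\#\{k\mid|g_k|>\lambda\}\lesssim\lambda^{-a'}$. So the $j$-th largest of the numbers $|g_k|$ is $\lesssim j^{-1/a'}$. For every sign vector $\eps$ on any set of $n$ indices it follows that
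\[
\langle v^*,A\eps\rangle\lesssim\sum_{j=1}^nj^{-1/a'}\lesssim n^{1/a}.
\]
The supremum over $v^*$ gives \Smax.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1.} We show that there are $c_1,c_2>0$ such that every finite set $S$, with $n=\#S$, carries a vector $h\in\R^S$ with
\begin{equation}
\label{eq:partial}
\|h\|_\infty\le1,\qquad\|h\|_2^2\ge c_1n,\qquad\|Ah\|_V\le c_2n^{1/a}.
\end{equation}
For $n<n_0$ any sign vector will do, so let $n\ge n_0$. Put $L=64K$, and label each sign vector $\eps$ on $S$ with the integer vector obtained by rounding $z(\eps)/L$ towards zero. Every label has $\ell_1$-norm at most $n/64$. Hence the number of labels is at most
\[
\sum_{y\in\mathbb{Z}^S}e^{4(n/64-\|y\|_1)}=e^{n/16}\Big(1+\frac2{e^4-1}\Big)^n<e^{n/8},
\]
and some label is shared by more than $2^ne^{-n/8}$ sign vectors. By Hoeffding's inequality, at most $2^ne^{-n/8}$ sign vectors differ from a given one in at most $n/4$ entries. So there are $\eps$ and $\tilde\eps$ with the same label that differ in more than $n/4$ entries. Consider
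\[
\tilde h=(\eps-z(\eps))-(\tilde\eps-z(\tilde\eps)).
\]
Since the labels agree, $\|\tilde h\|_\infty\le2L+2$. By \eqref{eq:fit}, $\|A\tilde h\|_V\le2Kn^{1/a}$. Moreover, $|\tilde h_k|\ge1$ whenever $\eps_k\ne\tilde\eps_k$ and $|z(\eps)_k|,|z(\tilde\eps)_k|\le1/2$, and this is the case for at least $n/4-2n/16=n/8$ indices. Thus $h=\tilde h/(2L+2)$ satisfies \eqref{eq:partial}.

\emph{Step 2.} Fix a finite set $S$. Put $\varphi(y)=\sqrt{1-y^2}$ and $\Lambda=150\,a\,c_2/c_1$, and let $x$ minimize
\[
F(x)=\|Ax\|_V+\Lambda\,\Phi(x)^{1/a},\qquad\Phi(x)=\sum_{k\in S}\varphi(x_k),
\]
over the cube $[-1,1]^S$. We claim that $\Phi(x)=0$. Then $x$ is a sign vector with $\|Ax\|_V=F(x)\le F(0)=\Lambda(\#S)^{1/a}$, which is \Smin.

Suppose that $\Phi(x)>0$. Among the sets
\[
S_i=\{k\in S\mid2^{-i-1}<1-|x_k|\le2^{-i}\},\qquad i\ge0,
\]
choose one, $S_i$, of the largest cardinality $m\ge1$. Since $\varphi(x_k)\le2^{(1-j)/2}$ on $S_j$, we have $\Phi(x)\le5m$. Let $h$ be the vector from Step~1 for the set $S_i$, and let $\rho=2^{-i-1}$. Both points $x\pm\rho h$ lie in the cube. For $k\in S_i$ and $|y-x_k|\le\rho$ we have $0<1-y^2\le6\rho$, and so $\varphi''(y)\le-(6\rho)^{-3/2}$. Taylor's formula gives
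\[
\tfrac12\big(\Phi(x+\rho h)+\Phi(x-\rho h)\big)
\le\Phi(x)-\frac{\rho^2\|h\|_2^2}{2(6\rho)^{3/2}}
\le\Phi(x)-\frac{c_1}{30}\,\rho^{1/2}m .
\]
Let $\tilde x$ be one of the two points at which $\Phi$ does not exceed this bound. By concavity of $y\mapsto y^{1/a}$ and $\Phi(x)\le5m$,
\[
\Phi(\tilde x)^{1/a}\le\Phi(x)^{1/a}-\frac1a(5m)^{1/a-1}\frac{c_1}{30}\rho^{1/2}m
\le\Phi(x)^{1/a}-\frac{c_1}{150\,a}\rho^{1/2}m^{1/a}.
\]
On the other hand, $\|A\tilde x\|_V\le\|Ax\|_V+c_2\rho\,m^{1/a}$. Since $\rho<1$, we arrive at
\[
F(\tilde x)\le F(x)+c_2m^{1/a}(\rho-\rho^{1/2})<F(x),
\]
which contradicts the choice of $x$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:error}}
\label{subsec:proof}

\paragraph{(a) implies (b).}
Apply Proposition~\ref{pro:aux} to $\udag$, with $t=q$ and $\beta=\delta^{a/(a-q)}$. The resulting $\uhat\in\ell_p(S)$ satisfies the hypotheses of Lemma~\ref{lem:compare} with $E=\beta^{1-q/a}=\delta$ and $M=\beta^{p-q}=\delta^{-\gamma_2}$, and $E^\sigma/M=\alpha_\delta$. If $p>0$, the sign condition for $q$ implies that for $p$. So \eqref{eq:stab} holds in any case. We obtain $\Rp{u}\lesssim\delta^{-\gamma_2}$ and
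\[
\|u-\uhat\|_r^r\lesssim\beta^{(p-q)\theta+(a-q)(1-\theta)}=\beta^{r-q}.
\]
Together with \eqref{eq:aux}, this gives $\|u-\udag\|_r\lesssim\beta^{1-q/r}=\delta^{\gamma_1}$.

\paragraph{(b) implies (c).}
Let $S$ be finite, and let $\Psi(v^\delta)$ be a minimizer of $T_{\alpha_\delta}^\delta$ over $\R^S$. Only the residual has to be estimated. Fix $\udag$, and let $f(\alpha)$ and $u_\alpha$ be the minimum and a minimizer of the Tikhonov functional for the exact data $A\udag$. These data are admissible for all noise levels. Hence (b) gives $\alpha\Rp{u_\alpha}\le C\alpha^\kappa$ for $0<\alpha\le1$, where $\kappa=\sigma/(\sigma+\gamma_2)$. Using $u_\alpha$ as a competitor for the parameter $2\alpha$, we get
\[
f(2\alpha)\le f(\alpha)+C\alpha^\kappa .
\]
Since $S$ is finite, $f(\alpha)\le\alpha\Rp{\udag}\to0$ as $\alpha\to0$. Summation over the parameters $2^{-i}\alpha_\delta$, $i\ge1$, now yields $f(\alpha_\delta)\lesssim\alpha_\delta^\kappa=\delta^\sigma$. For the noisy data it follows that
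\[
\|A\Psi(v^\delta)-v^\delta\|_V^\sigma\le T_{\alpha_\delta}^\delta(u_{\alpha_\delta})\le2^\sigma\big(f(\alpha_\delta)+\delta^\sigma\big)\lesssim\delta^\sigma .
\]

\paragraph{(c) implies (a).}
We start with \Low. Let $u\in\ell_0$ with $\|u\|_q=1$, and let $S$ be its support. If $\|Au\|_V\le\delta\le1$, then the data $0$ are admissible both for $u$ and for $0$, and the error estimate gives $\|u\|_r\le2C\delta^{\gamma_1}$. If $\|Au\|_V>1$, we use $\|u\|_r\le1$. By homogeneity and H\"older's inequality, every $u\in\ell_0$ thus satisfies
\[
\|u\|_r\lesssim\|u\|_q^{1-\gamma_1}\|Au\|_V^{\gamma_1}
\le\big(\|u\|_0^{1/q-1/r}\|u\|_r\big)^{1-\gamma_1}\|Au\|_V^{\gamma_1}.
\]
This is \Low, because $(1/q-1/r)(1-\gamma_1)/\gamma_1=1/r-1/a$.

Next, let $0<\xi\le1$, and let $\eps$ be a sign vector on a set $S$ with $n=\#S\ge1/\xi$. We choose
\begin{equation}
\label{eq:test}
\udag=n^{-1/q}\eps,\qquad\delta=(\xi n)^{1/a-1/q},\qquad z=n^{1/q}\,\Psi(A\udag).
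\end{equation}
Then $\delta^{\gamma_1}=(\xi n)^{1/r-1/q}$ and $\delta^{-\gamma_2}=(\xi n)^{1-p/q}$. So (c) gives
\begin{equation}
\label{eq:z}
\|z\|_r^r\lesssim\xi^{1-r/q}n,\qquad
\Rp{z}\lesssim\xi^{1-p/q}n,\qquad
\|A(\eps-z)\|_V\lesssim\xi^{1/a-1/q}n^{1/a},
\end{equation}
with constants independent of $\xi$.

Let $q\le1$. At most $2^p\Rp{z}$ entries of $z$ exceed $1/2$ in modulus. Since $p<q$, we can fix $\xi$ so small that this number is at most $n/16$. Also $\|z\|_1\le n^{1-1/r}\|z\|_r\lesssim\xi^{1/r-1/q}n$. Proposition~\ref{pro:converse}(ii) gives \Smin.

Let $q>1$. If $p\ge1$, then $\|z\|_1\le n^{1-1/p}\|z\|_p\lesssim\xi^{1/p-1/q}n$. If $p<1$, we use the following case of \eqref{eq:interpol}:
\begin{equation}
\label{eq:l1}
\|z\|_1\le\Rp{z}^{\vartheta}\,\|z\|_r^{r(1-\vartheta)},\qquad\vartheta=\frac{r-1}{r-p}.
\end{equation}
With \eqref{eq:z} it gives $\|z\|_1\lesssim\xi^{1-1/q}n$. In both cases we can fix $\xi$ so small that $\|z\|_1\le n/4$, and Proposition~\ref{pro:converse}(i) gives \Smax. Theorem~\ref{th:main} is proved.\qed

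\begin{proof}[Proof of Corollary \ref{cor:error}]
Let $\Psi$ select a minimizer of $T_{\alpha_\delta}^\delta$, and define $z$ by \eqref{eq:test}. Condition \Low{} and the first bound in \eqref{eq:z} were derived from the error estimate alone, so they remain true. The affine function $D(y)=\sigma(y-1/a)+1-py$ is positive on $[1/r,1]$, and $\alpha_\delta=(\xi n)^{-D(1/q)}$. After rescaling, $z$ therefore minimizes
\[
\|A(z-\eps)\|_V^\sigma+\xi^{-D(1/q)}n^{\sigma/a-1}\,\Rp{z}
\]
over $\R^S$. Put $\eta=\xi^{D(1/q)/D(1)}\le1$, $E=\eta^{1/a-1}n^{1/a}$ and $M=\eta^{1-p}n$. The factor in front of $\mathcal{R}_p$ equals $E^\sigma/M$. Lemma~\ref{lem:round}, with $w=\eps$ and $\beta=1/\eta$, provides the competitor required in Lemma~\ref{lem:compare}. Hence $\|A(z-\eps)\|_V\lesssim E$ and $\Rp{z}\lesssim M$. Now \eqref{eq:l1} gives
\[
\|z\|_1\lesssim\big(\eta^{1-1/r}\xi^{1/r-1/q}\big)^{r(1-\vartheta)}\,n .
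\]
Since $D$ is affine,
\[
(1-1/r)D(1/q)=(1/q-1/r)D(1)+(1-1/q)D(1/r).
\]
So the expression in parentheses is $\xi^{(1-1/q)D(1/r)/D(1)}$, a positive power of $\xi$. For a small fixed $\xi$, Proposition~\ref{pro:converse}(i) applies.
\end{proof}

\begin{remark}
\label{rem:sections}
The equivalence fails in general if only $S=\N$ is considered in (b). Let $1<q<r<b<a$ and $Au=(u,g(u))\in\ell_a\times\R$, where $g(u)=\sum_kk^{-1/b'}u_k$. Then $g(\one_{\{1,\dots,n\}})\ge n^{1/b}$, so \Smax{} fails. However, $g$ satisfies \Smax{} with $b$ in place of $a$, and the proof of Proposition~\ref{pro:aux} gives $|g(\udag-H_\beta(\udag))|\lesssim\beta^{1-q/b}$. For $\beta\le1$ we can thus add one number of modulus $\lesssim\beta$ to the first $\lceil\beta^{-q}\rceil$ entries of $H_\beta(\udag)$ and obtain $\uhat$ with $g(\uhat)=g(\udag)$. This $\uhat$ satisfies \eqref{eq:aux} for $t=q$ up to constants, and \eqref{eq:stab} follows from \eqref{eq:interpol}. Hence \eqref{eq:rates} holds for $S=\N$.
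\end{remark}

\section{Arbitrary parameter choice}
\label{sec:loss}

We now take $S=\N$ and consider the error alone. The parameter $\alpha$ may be chosen in any way, even with knowledge of $\udag$. The relevant exponents are
\begin{equation}
\label{eq:gamma3}
\gamma_3=\frac{a'q'-b'r'}{r'(q'-b')}=1-\Big(1-\frac{a'}{r'}\Big)\frac{q'}{q'-b'},
\qquad
\gamma_4=\frac{a-p}{a-1}\cdot\frac{q'}{q'-b'}-p .
\end{equation}
For $b=a$ they reduce to $\gamma_1$ and $\gamma_2$, and for $b<a$ we have $\gamma_3<\gamma_1$.

\begin{theorem}
\label{th:loss}
Let $0\le p<1<q<r\le b<a$, and let $A$ satisfy \Low, \Smin{} and \eqref{eq:b}. Let $u_\alpha^\delta$ denote any minimizer of $T_\alpha^\delta$ over $\ell_p$.
\begin{itemize}
\item[(a)] For $\alpha=\delta^{\sigma+\gamma_4}$ and all admissible pairs, we have $\|u_\alpha^\delta-\udag\|_r\lesssim\delta^{\gamma_3}$ and $\|Au_\alpha^\delta-v^\delta\|_V\lesssim\delta$.
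\end{itemize}
Suppose in addition that \eqref{eq:block} holds, as in Examples~\ref{ex:fourier} and~\ref{ex:block}.
\begin{itemize}
\item[(b)] Let $\gamma_3>0$. For each $0<\delta\le1$ there is an admissible pair with
\[
\inf_{\alpha>0}\|u_\alpha^\delta-\udag\|_r\gtrsim\delta^{\gamma_3}.
\]
If $\gamma_3$ is replaced by any fixed larger exponent, then $\udag$ can be chosen independently of $\delta$.
\item[(c)] Let $\gamma_3<0$. There is $\udag\in\ell_q$ such that, for the exact data $v^\delta=A\udag$,
\[
\inf_{\alpha>0}\|u_\alpha^\delta-\udag\|_r>0,\qquad
\lim_{\alpha\to0}\|u_\alpha^\delta-\udag\|_r=\infty .
\]
\end{itemize}
\end{theorem}

The minimizers exist by Proposition~\ref{pro:exist}. For $b=r$, assumption \eqref{eq:b} is just the boundedness of $A$.

\begin{example}
Consider the recovery of cosine coefficients in $\ell_{4/3}$ from data in $L^4(0,\pi)$, with $p<\min\{q,1\}$. Here $a=2$ and $r=b=4/3$. The best worst-case order of Tikhonov regularization on the unit ball of $\ell_q$ is
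\[
\delta^{\frac{4-3q}{2(2-q)}}\quad\text{for }0<q\le1,\qquad\qquad
\delta^{\frac{8-7q}{2(4-3q)}}\quad\text{for }1<q<8/7 .
\]
The first exponent is $\gamma_1$, although \eqref{eq:twosided} fails. For $8/7<q<4/3$ there are solutions for which no parameter choice converges.
\end{example}

\subsection{Proof of Theorem \ref{th:loss}}

For $1<t<r$ and real $N\ge1$ we put
\begin{equation}
\label{eq:scales}
m=N^{1/t'},\quad n=N^{a'/b'},\quad E=mn^{-1/a'},\quad G=mn^{-1/r'},\quad M=m^pn^{1-p}.
\end{equation}
Then $n\le N$, $E=N^{1/b-1/t}$ and $G=E^{\gamma_3(t)}$, where $\gamma_3(t)$ is given by \eqref{eq:gamma3} with $t$ in place of $q$. For $t=q$ we have $M=E^{-\gamma_4}$. With $\theta$ and $\vartheta$ as in \eqref{eq:stab} and \eqref{eq:l1},
\begin{equation}
\label{eq:ident}
M^\theta E^{a(1-\theta)}=G^r,\qquad M^\vartheta G^{r(1-\vartheta)}=m .
\end{equation}
Proposition~\ref{pro:aux}, with the index $1$ and $\beta=1/n$, shows after rescaling that for every $w$ with $\|w\|_1\lesssim m$ there is $z\in\ell_0$ with
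\begin{equation}
\label{eq:sparse}
\|w-z\|_r\lesssim G,\qquad\|A(w-z)\|_V\lesssim E,\qquad\Rp{z}\lesssim M .
\end{equation}

\paragraph{The upper bound.}
Take $t=q$, choose $N$ with $E=\delta$, and let $w=H_{N^{-1/q}}(\udag)$. Then
\[
\|w\|_1\le m,\qquad\|\udag-w\|_b\le E,\qquad\|\udag-w\|_r\le mN^{-1/r'}\le G .
\]
By \eqref{eq:b}, the element $z$ from \eqref{eq:sparse} satisfies the hypotheses of Lemma~\ref{lem:compare}. Since $p<1$, Lemma~\ref{lem:stab} applies as well. We obtain the residual bound and, by \eqref{eq:ident}, $\|u_\alpha^\delta-z\|_r\lesssim G=\delta^{\gamma_3}$. This proves (a).

\paragraph{The lower bounds.}
Fix $t\in(1,r)$, on which the constants may now depend. We write $m_j,n_j,E_j,G_j,M_j$ for the numbers \eqref{eq:scales} with $N=2^j$. Let
\[
w^J=\sum_{j=0}^J2^{-j/t}\,\one_{I_j},\qquad J=0,1,\dots,\infty .
\]
For finite $j\le J$ we have $\|w^j\|_1\lesssim m_j$ and $\|w^J-w^j\|_b\lesssim E_j$. Let $z^j$ be the approximation of $w^j$ from \eqref{eq:sparse}. As data we take $v^J=Az^J$ for finite $J$, and $v^\infty=Aw^\infty$.

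\begin{lemma}
\label{lem:lower}
There is $J_0\in\N$ with the following property. Let $J_0\le J\le\infty$ and $\alpha>0$, and let $u$ minimize the Tikhonov functional for the data $v^J$. Then there is an integer $0\le j\le J$, depending only on $\alpha$ and $J$, such that
\[
\|u-w^\infty\|_r\gtrsim G_j\qquad\text{and}\qquad\|u-w^J\|_r\gtrsim G_j .
\]
If $J=\infty$, then $j\to\infty$ as $\alpha\to0$.
\end{lemma}

\begin{proof}
The numbers $\alpha_j=E_j^\sigma/M_j$ form a decreasing geometric sequence with $\alpha_0=1$. Let $j$ be the largest integer in $[0,J]$ with $\alpha\le\alpha_j$, and let $j=0$ if $\alpha>1$. We claim that
\begin{equation}
\label{eq:near}
\|A(u-w^J)\|_V\lesssim E_j,\qquad\Rp{u}\lesssim M_j .
\end{equation}
If $\alpha>1$, the competitor $0$ shows that the minimum of the functional is $\lesssim1$. If $j<J$ and $\alpha_{j+1}<\alpha\le\alpha_j$, the competitor $z^j$ shows that it is $\lesssim E_j^\sigma$. If $j=J$ and $\alpha\le\alpha_J$, the competitor $z^J$ shows that it is $\lesssim\alpha M_J\le E_J^\sigma$. In each case \eqref{eq:near} follows, because $\|v^J-Aw^J\|_V\lesssim E_j$.

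Let $l\in\N$ and $i=j-l\ge0$. The entries of $w^J$ on $I_i$ sum to $m_i=2^{i/b'}E_i$. By \eqref{eq:block} and \eqref{eq:near},
\[
\Big|\sum_{k\in I_i}u_k-m_i\Big|\lesssim2^{i/b'}E_j=2^{-l(1/t-1/b)}\,m_i .
\]
We fix $l$ so large that the left-hand side is at most $m_i/2$. Then $\|u\one_{I_i}\|_1\gtrsim m_j$, and \eqref{eq:l1}, \eqref{eq:near} and \eqref{eq:ident} give $\|u\one_{I_i}\|_r\gtrsim G_j$. On the other hand,
\[
\|w^J\one_{I_i}\|_r=m_i2^{-i/r'}=G_i\,2^{-i(1-a'/b')/r'},
\]
which is $o(G_j)$ as $j\to\infty$, since $a'<b'$. So there is $j_1\ge l$ such that $\|(u-w^J)\one_{I_i}\|_r\gtrsim G_j$ whenever $j\ge j_1$.

If $j<j_1$, then $\Rp{u}\lesssim1$. So, for every $i$, the number of entries with $|u_k|>2^{-i/t-1}$ is $\lesssim2^{ip/t}$. Since $p<t$, we can fix $J_0$ so that this number is less than $2^i=\#I_i$ for $i=J_0$. Then some $k\in I_{J_0}$ satisfies $|u_k-w_k^J|\ge2^{-J_0/t-1}\gtrsim G_j$.

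In both cases the error was found on a block on which $w^J$ and $w^\infty$ agree, and the lemma follows.
\end{proof}

To prove (c), choose $t\in(1,q)$ with $\gamma_3(t)<0$. Then $\udag=w^\infty$ lies in $\ell_q$, and $1\le G_j\to\infty$. The lemma with $J=\infty$ gives both assertions.

To prove (b), choose $t\in(q,r)$ with $\gamma_3(t)>0$, so that $G_j\ge G_J$ for $j\le J$. We have $\|w^J\|_q\le c\,2^{J(1/q-1/t)}$ with a constant $c$. Let $\omega$ be the reciprocal of this bound, and put $\udag=\omega w^J$ and $v^\delta=\omega v^J$. Multiplying the data by $\omega$ and $\alpha$ by $\omega^{\sigma-p}$ multiplies the minimizers by $\omega$. With $\delta_J=2^{J(1/b-1/q)}$, we thus obtain for all finite $J\ge J_0$
\[
\|A\udag-v^\delta\|_V\lesssim\omega E_J\lesssim\delta_J,\qquad
\inf_{\alpha>0}\|u_\alpha^\delta-\udag\|_r\gtrsim\omega G_J\gtrsim\delta_J^{\gamma_3}.
\]
Take the least $J\ge J_0$ for which the first bound, including its constant, is at most $\delta$. Then $\delta_J\gtrsim\delta$, and the first assertion of (b) follows.

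Finally, given $\gamma>\gamma_3$, choose $t\in(1,q)$ with $0<\gamma_3(t)\le\gamma$. Put $\omega=1/\|w^\infty\|_q$, $\udag=\omega w^\infty$ and $v^\delta=\omega v^J$. The noise is $\lesssim E_J$, and the error is $\gtrsim G_J\ge E_J^\gamma$ for all $\alpha$. Choosing $J$ in the same way as before completes the proof.\qed

\subsection{Post processing}

In \cite{PH25}, a final thresholding step serves to make the regularized solutions sparse. For our model operators it also repairs the rate, by a standard coordinatewise estimate.

\begin{proposition}
\label{pro:post}
Let \eqref{eq:indices} and the lower estimate in \eqref{eq:twosided} hold. Let $(\udag,v^\delta)$ be admissible, and let $u\in\ell_r$ satisfy $\|Au-v^\delta\|_V\lesssim\delta$. Then $H_\beta(u)$ with $\beta=\delta^{a/(a-q)}$ satisfies both estimates in \eqref{eq:rates}.
\end{proposition}

\begin{proof}
Put $h=u-\udag$ and $y_k=|\udag_k/\beta|^q+|h_k/\beta|^a$. Since $\|h\|_a\lesssim\delta$, we have $\sum_ky_k\lesssim\beta^{-q}$. If $|\udag_k|$ and $|h_k|$ are both less than $\beta/2$, then $H_\beta(u)_k=0$ and $|\udag_k|^r\le\beta^ry_k$. Otherwise $y_k\gtrsim1$, and therefore
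\[
|H_\beta(u)_k-\udag_k|^r\le(|h_k|+\beta)^r\lesssim\beta^ry_k,\qquad
(|\udag_k|+|h_k|)^p\lesssim\beta^py_k .
\]
Summation gives $\|H_\beta(u)-\udag\|_r^r\lesssim\beta^{r-q}$ and $\Rp{H_\beta(u)}\lesssim\beta^{p-q}$.
\end{proof}

For Examples~\ref{ex:fourier} and~\ref{ex:block}, the proposition applies to the minimizers in Theorem~\ref{th:loss}(a), even if $\gamma_3<0$. The loss in Theorem~\ref{th:loss} is thus caused by the method, and the problem itself admits the rate $\delta^{\gamma_1}$. The proposition also shows that the residual bound cannot be omitted from Theorem~\ref{th:main}(c).

\section{Conclusions and outlook}
\label{sec:concl}

For the indices \eqref{eq:indices}, Theorem~\ref{th:main} gives the weakest assumption under which the two estimates of Plato and Hofmann hold uniformly on all coordinate subspaces. For $q\le1$ their upper estimate can be reduced to the existence of balanced signs, which costs nothing in data spaces of type $a$. For $q>1$ it must hold on all sign vectors. If it does not, then for $p<1$ the error can be of larger order for every parameter choice, and convergence can fail altogether.

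Several questions remain open. Theorem~\ref{th:main} covers convex penalties, but the proof of Theorem~\ref{th:loss} uses $p<1$, and we do not know the exact error rate for Fourier series when $1\le p<q$. The case of Fourier data in $L^s$ with $s<2$ or $s=\infty$ is not treated either. Finally, in view of Remark~\ref{rem:sections}, a characterization for the single set $S=\N$ would require a different condition.

\end{document}
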